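# Common Noise Can Remove the Wyner–Ziv Rate Loss over Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a memoryless additive two-way channel (TWC) does not depend on how its two noises are coupled. We show that the distortion region for correlated sources does. For doubly symmetric binary sources over the binary additive TWC with a common noise, we determine the Hamming distortion region under a bandwidth condition and an integrality condition. It equals the cut-set bound, which is unattainable with independent noises. For the Gaussian TWC with a common noise, enough bandwidth and finite sources of full support, we determine the region under an erasure criterion on an open set of parameters. In the same setting, the Hamming distortion exceeds the cut-set bound by less than any power of the distortion at high resolution, whereas independent noises force a polynomial gap.

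## I. Introduction

In Shannon's two-way channel (TWC) [1], two terminals transmit simultaneously and may adapt their inputs to what they have received. When the channel is additive, each terminal can subtract its own input. Two one-way channels remain, linked only by the joint law of their noises, and this link has no effect on the capacity region [2], [3]. Weng, Alajaji and Linder [4] studied the lossy exchange of correlated sources over such channels. They took the noises to be independent, but their bounds involve only the noise marginals. We ask whether the coupling of the noises matters, and whether it can close the gap between those bounds.

That gap comes from the Wyner–Ziv rate loss [5]: an encoder does not know the side information at the other terminal. The later work [6] gives a general adaptive coding scheme and complete coding theorems for symmetric TWCs in four cases. These are independent sources, almost lossless transmission, sources without rate loss, and certain sources with a common part. Non-adaptive separate coding is optimal in all four. For two independent links, the problem reduces to Kaspi's interactive source coding [7], [8], where interaction can reduce the rate loss [9]. Joint coding is known to help on TWCs in which the inputs interfere [1], [6]. Dependence between noises at *different* times is known to affect capacity [10, Example 7].

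In this paper, we show that a noise common to both terminals can eliminate the rate loss. The reason is as follows. With independent noises, a transcript multiplies the source distribution by a function of each source separately, so the cross ratios of that distribution never change. With a common noise, both terminals can observe the same noisy sum of their sources without wasting capacity. This changes the cross ratios and can make the sources conditionally independent, after which ordinary rate distortion (RD) codes lose nothing. We obtain complete joint source-channel coding theorems for parameters at which neither non-adaptive codes nor separate codes with unlimited interaction are optimal. We know of no earlier theorem of this kind for additive TWCs.

Several tools are borrowed. Lemma 1 is a form of hybrid coding [6], [11], proved by Poisson matching [12]. Lemma 2 uses the single-letterization of [7], [8] and the posterior viewpoint of [13]. Working with the modulo-two sum goes back to [14], [15], and the stopping rule in Section III is Wald's [16]. That a common output alters the dependence between the terminals underlies the dependence balance bounds of [17]. The cancellation in Section IV is the Hubbard–Stratonovich transformation of statistical physics.

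Section II gives the model and the general conditions. Sections III and IV treat the binary and the additive white Gaussian noise (AWGN) channels, and Section V concludes.

## II. Lossy Transmission over TWCs with Coupled Noises

### A. System Model

Logarithms are natural, $h$ is the binary entropy function, and $\{i,j\}=\{1,2\}$. The memoryless source $(U_1,U_2)$ has alphabets $\mathcal U_i$ of finite sizes $q_i\ge2$ and a strictly positive distribution $p$. The channel is
$$Y_{in}=X_{1n}+X_{2n}+Z_{in},\qquad i=1,2,$$
where the pairs $(Z_{1n},Z_{2n})$ are i.i.d. and independent of the sources. We consider two families, with input alphabet $\mathcal X$ and one-way capacities $C_i$.

- *Binary TWC.* Addition is modulo 2, each noise is Bernoulli$(\epsilon)$ with $0<\epsilon<1/2$, and $C_1=C_2=C\triangleq\ln2-h(\epsilon)$.
- *AWGN-TWC.* Each noise is $\mathcal N(0,1)$, the inputs satisfy $\mathbb E\sum_{n=1}^NX_{in}^2\le N\gamma_i$ with $\gamma_i>0$, and $C_i=\frac12\ln(1+\gamma_i)$.

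We compare *independent noises* with a *common noise*, meaning $Z_{1n}=Z_{2n}$.

In a code, $X_{in}$ is a function of $(U_i^K,Y_i^{n-1})$, and $\hat U_i^K$ is a function of $(U_j^K,Y_j^N)$. Under the *Hamming criterion*, the distortion is the expected fraction of wrong symbols. Under the *erasure criterion*, the decoder may erase symbols. The distortion is then the expected fraction erased, and the expected fraction of wrong unerased symbols must vanish as $K\to\infty$.

**Definition 1.** A pair $(D_1,D_2)$ is achievable at rate $r$ if some sequence of codes with $K/N\to r$ has limiting distortions at most $D_1$ and $D_2$.

We use three elementary facts.

1. The set of achievable pairs is closed.
2. A pair achievable at all rates $r'<r$ is achievable at rate $r$, because a small fraction of the source symbols can be ignored.
3. Shared randomness does not help. By Carathéodory's theorem, the distortions, error fractions and energies of a randomized code are a convex combination of those of finitely many deterministic codes, which can be time-shared.

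Throughout, assume that
$$H_i\triangleq H(U_i|U_j)-C_i/r>0,\qquad i=1,2.$$
Let $\phi_i(D)=h(D)+D\ln(q_i-1)$. Define $D_i^*\in(0,1-1/q_i)$ and $D_i^{\rm e}$ by
$$\phi_i(D_i^*)=D_i^{\rm e}\ln q_i=H_i.$$
For every coupling of the noises, $I(U_i^K;Y_j^N|U_j^K)\le NC_i$ [4, proof of Lemma 2]. Fano's inequality then gives the *cut-set bound*
$$D_i\ge D_i^*\ \ \text{(Hamming)},\qquad D_i\ge D_i^{\rm e}\ \ \text{(erasure)}.\tag{1}$$

### B. Sufficient and Necessary Conditions

Fix maps $a_i:\mathcal U_i\to\mathcal X^m$. Let $G_i$ consist of $m$ i.i.d. capacity-achieving inputs, that is, uniform bits or $\mathcal N(0,\gamma_i)$ variables. Let $Z$ consist of $m$ noise samples. With $G_1$, $G_2$, $Z$ and the source pair mutually independent, define
$$T=\big(a_1(U_1)+G_1,\ \ a_2(U_2)+G_2,\ \ a_1(U_1)+a_2(U_2)-Z\big).\tag{2}$$
The first lemma says that both terminals can obtain $T$ while paying only for the information it reveals.

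**Lemma 1 (Achievability).** *Suppose that the noise is common, $b\ge m$, and*
$$0\le R_i<bC_i-I(U_i;T|U_j),\qquad i=1,2.$$
*Let terminal $i$ hold $U_i^k$ and one of $\lceil e^{kR_i}\rceil$ messages. There is a scheme with shared randomness and $\lfloor bk\rfloor$ channel uses which, for each pair of messages, generates $T^k$ such that the triples $(U_{1l},U_{2l},T_l)$ are i.i.d. copies of $(U_1,U_2,T)$. Each terminal recovers $T^k$ and the other's message with probability tending to one, uniformly in the messages. The channel inputs have the capacity-achieving distribution.*

*Proof.* We use the conditional Poisson matching lemma [12, Lemma 2]. It provides shared randomness that assigns a point $\Xi_P\sim P$ to every probability density $P$ with respect to a fixed $\sigma$-finite measure, with the following property. Let $A$ be independent of this randomness, and let $\Xi=\Xi_{P(\cdot|A)}$. Let $O$ be conditionally independent of the randomness given $(A,\Xi)$. Then every conditional density $Q$ satisfies
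$$\Pr\big(\Xi_{Q(\cdot|O)}\ne\Xi\big)\le\mathbb E\min\Big\{1,\frac{P(\Xi|A)}{Q(\Xi|O)}\Big\}.\tag{3}$$

Put $n=\lfloor bk\rfloor$. Let $A_i\in\mathcal X^n$ be the concatenation of $a_i(U_{i1}),\dots,a_i(U_{ik})$, padded with zeros. Use independent randomness for the two directions. Terminal $i$ draws a pair $\Xi$ whose first component is its message and whose second component $W_i$ is distributed as $A_i$ plus $n$ i.i.d. capacity-achieving inputs. It sends $X_i^n=W_i-A_i$.

Terminal $j$ knows $O_j=(U_j^k,X_i^n+Z^n)$. It decodes with the product of the uniform distribution on messages and $P_{W_i|O_j}$. The ratio in (3) is then
$$\lceil e^{kR_i}\rceil\,\frac{P(W_i|U_i^k)}{P(W_i|O_j)}.$$
The logarithm of the fraction is a sum of $k$ i.i.d. terms from the source symbols and $n-mk$ i.i.d. terms from the padding, all integrable. Its mean is
$$\begin{aligned}
&I(W_i;U_i^k|U_j^k)-I(W_i;X_i^n+Z^n|U_j^k)\\
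&\quad=I(U_i^k;W_i,X_i^n+Z^n|U_j^k)-I(U_i^k,W_i;X_i^n+Z^n|U_j^k)\\
&\quad=kI(U_i;T|U_j)-nC_i.
\end{aligned}$$
The first equality is the chain rule. The second holds because $X_i^n$ is independent of the sources and $(W_i,X_i^n+Z^n)$ is equivalent to $(W_i,A_i-Z^n)$. Given $U_j^k$, the latter pair differs from $T^k$ only by a known shift and by independent components.

By the law of large numbers, the ratio tends to zero in probability, so decoding succeeds with probability tending to one. Both terminals then know $W_1$, $W_2$ and
$$W_1+W_2-Y^n=A_1+A_2-Z^n,$$
where $Y^n$ is the common output. The first $mk$ coordinates of these three vectors form $T^k$. ∎

For $u\ne u'$ in $\mathcal U_1$ and $v\ne v'$ in $\mathcal U_2$, define the log cross ratio
$$\omega(u,u',v,v')=\ln\frac{p(u,v)\,p(u',v')}{p(u,v')\,p(u',v)}.$$
All of these vanish exactly when the sources are independent.

**Lemma 2 (Converse).** *Suppose that the noises are independent and $(D_1,D_2)$ is achievable under either criterion. Then there are a random variable $V$ and estimates $\hat U_i=\psi_i(V,U_j)$, with distortions at most $D_i$ and with no errors under the erasure criterion, such that*
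$$H(U_i|V,U_j)\ge H_i,\qquad i=1,2.\tag{4}$$
*Moreover, the posterior $\Pi$ of $(U_1,U_2)$ given $V$ almost surely satisfies*
$$\Pi(u,v)\,\Pi(u',v')=e^{\omega(u,u',v,v')}\,\Pi(u,v')\,\Pi(u',v)\tag{5}$$
*for all $u\ne u'$ and $v\ne v'$.*

*Proof.* Let $\tilde Y_{in}=X_{jn}+Z_{in}$ and $\tilde Y=(\tilde Y_1^N,\tilde Y_2^N)$. Then $X_{in}$ is a function of $(U_i^K,\tilde Y_i^{n-1})$, and $\hat U_i^K$ is a function of $(U_j^K,\tilde Y)$. Since the noises are independent, the density of $\tilde Y$ given the sources has the form
$$f_1(\tilde y,u_1^K)\,f_2(\tilde y,u_2^K).\tag{6}$$

Given $U_j^K$ and the past of $\tilde Y$, its $n$th pair is equivalent to $(X_{in}+Z_{jn},Z_{in})$. Here $Z_{in}$ is independent of the sources, the past and $Z_{jn}$. Hence
$$I(U_i^K;\tilde Y|U_j^K)\le\sum_{n=1}^NI(X_{in};X_{in}+Z_{jn})\le NC_i.$$
Put $V_l=(\tilde Y,U_1^{l-1},U_{2,l+1}^K)$. The chain rule, applied forward for $i=1$ and backward for $i=2$, gives
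$$\sum_{l=1}^KH(U_{il}|V_l,U_{jl})\ge H(U_i^K|\tilde Y,U_j^K)\ge KH(U_i|U_j)-NC_i.$$

By (6), the law of the remaining source symbols given $V_l$ is $p(u_{1l},u_{2l})$ times a function of $(u_{1l},\dots,u_{1K})$ times a function of $(u_{21},\dots,u_{2l})$. This gives (5) for the posterior of $(U_{1l},U_{2l})$. It also shows that $\hat U_{il}$ is conditionally independent of $U_{il}$ given $(V_l,U_{jl})$. We may therefore replace $\hat U_{il}$ by $\psi_i(U_{jl})$, where the random map $\psi_i$ is drawn given $V_l$, independently of the source pair.

Choose $l$ uniformly and set $V=(\Pi,\psi_1,\psi_2)$. This variable lies in a compact set that does not depend on $K$. The source law, conditional entropies, distortions and error probabilities are expectations of continuous functions of $V$, and (5) is a closed condition. A subsequential weak limit as $K\to\infty$ completes the proof. ∎

To turn (5) into an explicit gap, define
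$$\beta_i=\frac{D_i^*}{q_i-1},\qquad\Lambda_i=\ln\frac{1-D_i^*}{\beta_i}>0,\qquad\kappa(\eta)=e^{-\eta}\big(1-(1+\eta)e^{-\eta}\big).$$
Note that $\kappa(\eta)>0$ for $\eta>0$. Let $\Omega=\{0,\pm2\Lambda_1\}$ if $q_1=2$, and $\Omega=\{0,\pm\Lambda_1,\pm2\Lambda_1\}$ otherwise.

**Theorem 3 (The Gap with Independent Noises).** *Let $\omega$ be any log cross ratio of $p$, and let $\eta=\frac14\operatorname{dist}(\omega,\Omega)$. With independent noises, every achievable Hamming pair satisfies*
$$\Lambda_1(D_1-D_1^*)+\Lambda_2(D_2-D_2^*)\ge\kappa(\eta)\,\beta_1\beta_2.\tag{7}$$

*Proof.* Take $V$ from Lemma 2. Let $\Gamma_i(u|\hat u)$ equal $1-D_i^*$ if $u=\hat u$, and $\beta_i$ otherwise. Writing $\Pi_j$ for the $j$th marginal of $\Pi$, put
$$Q_i(u_1,u_2)=\Pi_j(u_j)\,\Gamma_i\big(u_i|\psi_i(V,u_j)\big),$$
and let $\Delta_i$ be the relative entropy of $\Pi$ with respect to $Q_i$. By (4),
$$\begin{aligned}
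\mathbb E\Delta_i&=-H(U_i|V,U_j)+\phi_i(D_i^*)+\Lambda_i\big(\Pr(\hat U_i\ne U_i)-D_i^*\big)\\
&\le\Lambda_i(D_i-D_i^*).
\end{aligned}$$
It remains to show that $\Delta_1+\Delta_2\ge\kappa(\eta)\beta_1\beta_2$ almost surely. We may assume $\eta>0$.

Let $F(x)=x\ln x-x+1\ge0$ and $c=F(e^{-\eta})$, so that $\kappa(\eta)=ce^{-\eta}$. The relative entropy of $P$ with respect to $Q$ equals $\sum QF(P/Q)$. Since $F(e^\eta)-c=2(\eta\cosh\eta-\sinh\eta)\ge0$, the inequality $F(x)<c$ implies $|\ln x|<\eta$.

Suppose that $\Delta_1+\Delta_2<ce^{-\eta}\beta_1\beta_2$. The second marginal of $Q_2$ is everywhere at least $\beta_2$, and $\Delta_2<c\beta_2$. Data processing therefore gives $\Pi_2>e^{-\eta}\beta_2$ everywhere. Consequently $Q_1>e^{-\eta}\beta_1\beta_2$ everywhere, and the bound on $\Delta_1$ gives $|\ln(\Pi/Q_1)|<\eta$ everywhere.

By (5), the corresponding log cross ratio of $Q_1$ is at distance less than $4\eta$ from $\omega$. But every log cross ratio of $Q_1$ lies in $\Omega$, a contradiction. ∎

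The distortions of a non-adaptive code depend only on the noise marginals. A separate scheme, with any number of rounds of interaction, uses only the capacity region. Thus Lemma 2 and Theorem 3 constrain both kinds of codes even when the noise is common.

## III. Lossy Transmission for Binary TWCs with a Common Noise

Let $U_1$ be a uniform bit and $U_2=U_1\oplus S$, where $S$ is an independent Bernoulli$(\delta)$ variable and $0<\delta<1/2$. This is the source of [4, Section III]. Under the Hamming criterion, both bounds in (1) equal the number $D^*\in(0,\delta)$ defined by
$$h(\delta)-h(D^*)=C/r.\tag{8}$$
This is exactly the converse of [4].

Write $L(x)=\ln\frac{1-x}{x}$. Let $\theta_-$ and $\theta_+$ be the remainders of $L(\delta)$ and of $L(D^*)-L(\delta)$ modulo $L(\epsilon)$, and put $\theta=\max(\theta_-,\theta_+)$.

**Theorem 4 (A Joint Source-Channel Coding Theorem).** *Suppose that the noise is common and*
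$$r(1-2\delta)\big(L(D^*)-L(\delta)\big)\le(1-2\epsilon)L(\epsilon).\tag{9}$$
*Then $(D^*+\theta/4,\ D^*+\theta/4)$ is achievable. In particular, if $L(\delta)$ and $L(D^*)$ are also integer multiples of $L(\epsilon)$, then $(D_1,D_2)$ is achievable if and only if $D_1\ge D^*$ and $D_2\ge D^*$.*

*With independent noises, whether or not (9) holds, every achievable pair satisfies*
$$D_1+D_2\ge2D^*+\frac{\kappa(\eta)(D^*)^2}{L(D^*)},\qquad\eta=\tfrac12\min\{L(\delta),\,L(D^*)-L(\delta)\}>0.\tag{10}$$

*Proof.* Inequality (10) is Theorem 3 with $\omega=2L(\delta)$. We prove achievability in three steps.

*1) A sequential test for one source pair.* Observe $\tilde S_t=S\oplus Z_t$ for $t=1,2,\dots$, with fresh noise each time. Let $\delta_t=\Pr(S=1|\tilde S^t)$ and $\lambda_t=L(\delta_t)$. Given $\tilde S^t$, the source pair is doubly symmetric with crossover probability $\delta_t$.

The process $\lambda_t$ starts at $L(\delta)$ and has increments $(-1)^{\tilde S_t}L(\epsilon)$. The extreme points of its lattice inside $[0,L(D^*)]$ are the *bottom* $\theta_-$ and the *top* $L(D^*)-\theta_+$. If they coincide, we call that point the top. Let $\tau\ge0$ be the first time that $\lambda_t$ is at either point. This time has finite mean.

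The increments of $(-1)^S\lambda_t$ are i.i.d. with mean $(1-2\epsilon)L(\epsilon)$. Hence
$$\begin{aligned}
(1-2\epsilon)L(\epsilon)\,\mathbb E\tau&=\mathbb E\big[(1-2\delta_\tau)\lambda_\tau\big]-(1-2\delta)L(\delta)\\
&\le(1-2\delta)\big(L(D^*)-L(\delta)\big).
\end{aligned}$$
The equality is Wald's identity. The inequality uses $0\le\lambda_\tau\le L(D^*)$ and $\mathbb E\delta_\tau=\delta$. By (9), $\mathbb E\tau\le1/r$.

*2) Running the tests over the channel.* Fix $r'<r$ and an integer $M$. Give a block of $k$ source pairs $\lfloor k/r'\rfloor$ channel uses. In round $t=1,\dots,M$, group the pairs whose tests have not stopped according to $\lambda_{t-1}$. Given the observations so far, the pairs in a group are i.i.d. and doubly symmetric with crossover probability $\delta_{t-1}<1/2$.

Apply Lemma 1 to each group with $b=m=1$ and $a_i(u)=u$. Here $T$ consists of $\tilde S_t$ and two independent uniform bits. Both terminals therefore learn the next observation for every pair in the group. They also exchange messages at any rate per pair below
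$$C-I(S;\tilde S_t|\tilde S^{t-1}=\tilde s^{t-1}),$$
which is positive because $\delta_{t-1}\ne1/2$.

There are finitely many groups, and their sizes obey the law of large numbers. With probability tending to one, the rounds occupy $k\,\mathbb E\min(\tau,M)+o(k)$ channel uses. These fit in the block by Step 1. The remaining uses carry ordinary channel codes.

We analyze the system as if every decoding error were corrected. The actual system agrees with it until the first error, and the probability of any error vanishes. Let $w$ be the probability of stopping at the bottom, and let $\delta_-=1/(1+e^{\theta_-})$. By the chain rule, each direction carries any message rate per source pair below
$$\begin{aligned}
C/r'-I\big(S;\tilde S^{\min(\tau,M)}\big)&>C/r-h(\delta)+\mathbb Eh(\delta_\tau)\\
&=\mathbb Eh(\delta_\tau)-h(D^*)\\
&\ge w\big(h(\delta_-)-h(D^*)\big).
\end{aligned}\tag{11}$$
Here the first line uses $r'<r$ and data processing, the second is (8), and the third holds because $D^*\le\delta_\tau\le1/2$.

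*3) Reconstruction.* Given the observations, the bits of each single source are still i.i.d. and uniform. Terminal $i$ applies an RD code of distortion $D^*$ to a fraction
$$x=\frac{h(\delta_-)-h(D^*)}{\ln2-h(D^*)}\in(0,1]$$
of its bits whose tests stopped at the bottom. This needs rate at most $wx(\ln2-h(D^*))$ plus an arbitrarily small excess, which (11) provides. The index is sent as the message of the next block. At every other position, terminal $j$ outputs $\hat U_i=U_j$.

The map $\lambda\mapsto1/(1+e^\lambda)$ is $1/4$-Lipschitz, so the distortion at the top is at most $D^*+\theta_+/4$. The function $\ln2-h$ is convex and vanishes at $1/2$, so $1-x\le(\frac12-\delta_-)/(\frac12-D^*)$. The distortion at the bottom is therefore at most
$$D^*+(1-x)\big(\tfrac12-D^*\big)\le D^*+\tfrac12-\delta_-\le D^*+\theta_-/4.$$
Over $B$ blocks, with the last index undelivered, each distortion is at most
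$$D^*+\theta/4+\Pr(\tau>M)+1/B+o(1).$$
Let $k\to\infty$, then $B,M\to\infty$, and finally $r'\uparrow r$. ∎

*Example (rate one).* Take $r=1$ and $\delta=\epsilon$, where $\epsilon\approx0.1415$ solves
$$2h(\epsilon)-h\Big(\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2}\Big)=\ln2.$$
Then $L(D^*)=2L(\epsilon)$, and (9) holds with equality. The optimal distortion with a common noise is $D^*\approx0.026$. The Wyner–Ziv scheme of [4] gives about $0.038$, and scalar coding gives about $0.14$. Every test stops after one observation. If $S\oplus Z=0$, each source is already an optimal estimate of the other. If $S\oplus Z=1$, the two sources have become independent.

The integrality condition is restrictive, but its effect disappears as the channel becomes noisier.

**Corollary 5.** *Fix $0<D^*<\delta<1/2$ such that*
$$(1-2\delta)\big(L(D^*)-L(\delta)\big)\le4\big(h(\delta)-h(D^*)\big).\tag{12}$$
*For each $\epsilon$, define $r$ by (8). With a common noise, distortion $D^*+L(\epsilon)/4$ is achievable in both directions, so the cut-set bound is approached as $\epsilon\to1/2$. If $L(\delta)/L(D^*)$ is rational, the bound is attained for infinitely many $\epsilon$. With independent noises, the gap in (10) holds for every $\epsilon$.*

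*Proof.* With $y=1-2\epsilon$,
$$4C=\sum_{n\ge1}\frac{2y^{2n}}{n(2n-1)}\le\sum_{n\ge1}\frac{2y^{2n}}{2n-1}=(1-2\epsilon)L(\epsilon).$$
Thus (8) and (12) imply (9), and $\theta<L(\epsilon)$ by definition. In the rational case, $L(\delta)$ and $L(D^*)$ are integer multiples of some $\ell>0$. Then $\theta=0$ whenever $L(\epsilon)=\ell/n$ for a positive integer $n$. ∎

For $\delta=1/4$, condition (12) holds for all $D^*\in[0.005,1/4)$. Indeed, its right side minus its left side vanishes at $D^*=\delta$ and is positive at $D^*=0.005$. Its derivative in $\lambda=L(D^*)$ is $\lambda\operatorname{sech}^2(\lambda/2)-1/2$, which is first positive and then negative for $\lambda\ge\ln3$.

A strict gain does not require exactly equal noises. The distortions of a fixed binary code are continuous in the joint noise law, so a code that violates (10) still does so when $\Pr(Z_1\ne Z_2)$ is small enough.

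## IV. Lossy Transmission for AWGN-TWCs with a Common Noise

We return to a general strictly positive $p$. Subtracting the row and column means from the matrix $\ln p$ and factoring the result gives
$$\ln p(u,v)=\alpha_1(u)+\alpha_2(v)+\langle a_1(u),a_2(v)\rangle,\qquad a_i:\mathcal U_i\to\mathbb R^m,\tag{13}$$
with $m\le\min(q_1,q_2)-1$. Fix such a representation, define $T$ by (2), and put $\pi_i(u)=\Pr(U_i=u|T)$. Below we need $rm\le1$. If either source is binary, this covers every rate $r\le1$.

**Lemma 6.** *The sources are conditionally independent given $T$. Suppose that the noise is common and $rm\le1$. Let test channels $P(\hat u_i|u_i,t)$ have distortions at most $D_i$, with no errors under the erasure criterion, and satisfy*
$$H(U_i|\hat U_i,T)\ge H_i,\qquad i=1,2.$$
*Then $(D_1,D_2)$ is achievable.*

*Proof.* The log likelihood of $T$ given $(u,v)$ has only one term involving both $u$ and $v$. It comes from the third component of (2) and equals $-\langle a_1(u),a_2(v)\rangle$. This cancels the last term of (13), which proves conditional independence. Consequently,
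$$I(U_i;T|U_j)+I(U_i;\hat U_i|T)=H(U_i|U_j)-H(U_i|\hat U_i,T)\le C_i/r.$$
For $r'<r$, Lemma 1 with $b=1/r'$ therefore gives both terminals $T^k$, together with message rates $R_i>I(U_i;\hat U_i|T)$.

Terminal $i$ now draws $\hat U_i^k$ from its test channel, jointly with a uniform index of rate $R_i$, as in (3). It sends the index in the next block. Terminal $j$ decodes with the product of $P_{\hat U_i^k|T^k}$ and the point mass at that index. By (3) and the law of large numbers, it recovers $\hat U_i^k$ with probability tending to one. Let the number of blocks grow, and let $r'\uparrow r$. ∎

Define $\mu_i=q_i\,\mathbb E\min_u\pi_i(u)>0$.

**Theorem 7 (Erasure Criterion).**

*(a) Suppose that the noise is common, $rm\le1$, and $D_i^{\rm e}\le\mu_i$ for $i=1,2$. Then $(D_1,D_2)$ is achievable if and only if $D_i\ge D_i^{\rm e}$ for $i=1,2$.*

*(b) Suppose that the noises are independent, the sources are dependent, and $D_1^{\rm e}+D_2^{\rm e}>1$. Then $(D_1^{\rm e},D_2^{\rm e})$ is not achievable.*

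*(c) Suppose that*
$$r\big(\min(q_1,q_2)-1\big)\le1\qquad\text{and}\qquad\frac{C_1}{\ln q_1}+\frac{C_2}{\ln q_2}<r.$$
*Then, for a suitable representation (13), the inequalities assumed in (a) and (b) hold for every $p$ in a neighborhood of the uniform distribution.*

*Proof.* (a) Necessity is (1). For sufficiency, let the test channel erase with probability
$$\frac{D_i^{\rm e}}{\mu_i}\cdot\frac{\min_u\pi_i(u)}{\pi_i(U_i)},$$
and otherwise output $U_i$. The overall erasure probability is $D_i^{\rm e}$. Given $T$ and an erasure, $U_i$ is uniform. Thus $H(U_i|\hat U_i,T)=D_i^{\rm e}\ln q_i=H_i$, and Lemma 6 applies.

(b) Suppose that the pair is achievable, and take $V$ from Lemma 2. Since there are no errors,
$$D_i^{\rm e}\ln q_i\le H(U_i|V,U_j)\le\Pr(\hat U_i\text{ is erased})\ln q_i\le D_i^{\rm e}\ln q_i.$$
So the erasure probability equals $D_i^{\rm e}$. Moreover, the law of $U_i$ given $(V,U_j)$ is almost surely uniform when $\hat U_i$ is erased, and a point mass otherwise.

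Since $D_1^{\rm e}+D_2^{\rm e}>1$, both estimates are erased with positive probability. On that event, $\Pi$ has a strictly positive row and a strictly positive column, so (5) makes it strictly positive everywhere. None of its conditional laws is then a point mass, so all of them are uniform. Hence $\Pi$ is uniform. By (5), every log cross ratio of $p$ vanishes, contradicting dependence.

(c) Let $p$ tend to the uniform distribution. The centered matrix $\ln p$ tends to zero, and its singular value decomposition gives $a_1,a_2\to0$. The posteriors $\pi_i$ then tend to uniform in probability, so $\mu_i\to1$. Meanwhile $D_i^{\rm e}\to1-C_i/(r\ln q_i)$. These two limits lie in $(0,1)$, and their sum exceeds one. ∎

Under the Hamming criterion, $T$ occasionally reveals more about a symbol than the decoder needs. The next theorem bounds the resulting loss. For dependent sources, let $p_{\min}=\min p(u,v)$ and
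$$s_i=\Big(1+\frac1{\gamma_i}\Big)\max_{u,u'}\|a_i(u)-a_i(u')\|^2,$$
$$\zeta_i=q_i^2\exp\Big(-\frac1{2s_i}\Big[\ln\frac{p_{\min}}{2D_i^*}-\frac{s_i}2\Big]_+^2\Big).$$

**Theorem 8 (Hamming Criterion).** *Suppose that the sources are dependent, the noise is common, $rm\le1$, and $\zeta_i\le D_i^*$ for $i=1,2$. Then $(D_1^*+\zeta_1,\ D_2^*+\zeta_2)$ is achievable.*

*Proof.* Let $\mathcal L(u)$ be the likelihood of $U_i=u$ given the observations $a_i(U_i)+G_i$ and $a_i(U_i)-Z$. By conditional independence,
$$\pi_i(u)=\Pr(U_i=u|T,U_j)\ge p_{\min}\frac{\mathcal L(u)}{\max_{u'}\mathcal L(u')}.$$
Given the sources, each $\ln(\mathcal L(u')/\mathcal L(u))$ is Gaussian with mean at most $s_i/2$ and variance at most $s_i$. The union and Chernoff bounds give
$$\Pr\big(\min_u\pi_i(u)<2D_i^*\big)\le\zeta_i.$$

Since $\zeta_i<1$, we must have $2D_i^*<p_{\min}\le1/4$. Put $D=D_i^*+\zeta_i\le2D_i^*$. When $\min_u\pi_i(u)\ge2D_i^*$, every entry of $\pi_i$ is at least $D/(q_i-1)$. Thus $\pi_i$ is an output distribution of the $q_i$-ary symmetric channel with error probability $D$, and we take $\hat U_i$ to be the corresponding input. Otherwise we take $\hat U_i=U_i$.

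The distortion is at most $D$, and
$$H(U_i|\hat U_i,T)\ge(1-\zeta_i)\phi_i(D)\ge\phi_i(D)-\zeta_i\ln q_i\ge\phi_i(D_i^*).$$
The last step holds because $\phi_i'\ge\ln(3(q_i-1))\ge\ln q_i$ on $(0,1/4]$. Lemma 6 completes the proof. ∎

To compare the two couplings, fix dependent sources and a rate $r\le1/m$. Choose the powers so that $D_1^*=D_2^*=D^*\to0$. The powers converge to positive limits, so the $s_i$ remain bounded. In Theorem 3, $\Lambda_1\to\infty$, so eventually $\eta=|\omega|/4$ for a fixed nonzero $\omega$. Let $g$ be the least achievable value of $D_1+D_2-2D^*$. For some constant $c>0$ and all small $D^*$, Theorems 8 and 3 give
$$g\le e^{-c\ln^2(1/D^*)}\ \ \text{(common noise)},\qquad g\ge\frac{c\,(D^*)^2}{\ln(1/D^*)}\ \ \text{(independent noises)}.$$

## V. Conclusion

The coupling of the noises in a memoryless additive TWC is invisible to its capacity region, yet it can decide whether the cut-set bound for correlated sources is attained. With a common noise, we found the exact distortion region for a countable family of binary parameter curves under Hamming distortion, and for an open set of Gaussian parameters under the erasure criterion. We did not determine the region for all parameters. In particular, we do not know whether the integrality condition of Theorem 4 or the bandwidth conditions (9) and $rm\le1$ are necessary.
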